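# Center or Corner: Single Facility Location with Uniformly Distributed Users and an Arbitrary Gauge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single facility location problem with general attraction and repulsion functions is studied for users who are uniformly distributed over a compact convex region of the plane and share one gauge, which need not be symmetric. Let the attraction function be convex and strictly decreasing with finite slope at zero, or continuously differentiable with negative derivative. The total attraction need not be concave, but it is shown to have exactly one local maximizer in the region, and all its local minimizers are extreme points. For many independent random users in a convex polygon, it follows that all local solutions gather at one point if the mean net attraction has negative slope, and that every global solution is eventually a vertex if it has positive slope. Uniqueness can fail with three different norms, with an affine density of users, and in three dimensions.

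**Key words:** Facility location, attraction and repulsion, gauge, unimodality, global optimization.

## 1. Introduction

Weber's problem owes its tractability to the convexity of a sum of distances. Convexity is lost when some users repel the facility [5], and also when the attraction of a user is a general decreasing function of distance [10]. Tuy, Al-Khayyal and Zhou [16] treated both features together, for arbitrary gauges, by writing the objective as a difference of convex (d.c.) functions and applying branch and bound.

In their Euclidean experiments with users drawn uniformly from a square, the solution was near the center when attraction points were in the majority and near a corner when repulsion points were. They explained this informally, by comparing expected attractions. We ask whether this alternative comes from the symmetry of the square and the circle, or from the model itself. For an arbitrary convex region, gauge and decay function, can separated local optima persist when the users are many and evenly spread? Must repulsion drive the facility into a corner?

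Several special cases are known. Linear attraction leads to a convex problem; see Cavalier and Sherali [4] for uniform demand on polygons and Drezner and Simchi-Levi [6] for random users in a disk. A log-concave attraction function gives a log-concave objective, by Prékopa's theorem [13]. However, averaging exponentials over random decay rates, as in [16], gives a strictly log-convex function. If both the region and the gauge are centrally symmetric, the center is optimal by Anderson's theorem [1]. On the line, unimodality follows from Ibragimov's theorem [9].

The closest work is in convex geometry and concerns the Euclidean norm. Moszyńska [11] and O'Hara [12] proved uniqueness of the maximizer for kernels that make the objective concave. Sakata [15] proved it for non-obtuse triangles and certain bodies of revolution, for decreasing kernels $q$ with $q'(t)/t$ increasing. He asked whether it holds for every convex body, under conditions on the kernel if necessary. His argument uses reflections of the ball, which a general gauge does not have.

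In this paper we establish the alternative for every planar convex body, every gauge and every attraction function that is admissible in the sense of Section 2. We express the derivatives of the objective through the arcs that balls of the gauge cut from the boundary of the region. Some arcs contribute positive curvature. We show that any arcs which cancel the gradient of such an arc also outweigh its curvature.

Section 2 states the problem. The arcs are introduced in Section 3 and compared in Section 4. Section 5 contains the main theorem, and Section 6 applies it to finitely many random users. Section 7 treats limited distances and gives three counterexamples, one of which answers Sakata's question negatively in $R^3$ for smooth convex kernels. The differentiation formulas are derived in an appendix.

## 2. Facility Location with Uniformly Distributed Users

Let $M\subset R^2$ be compact and convex with nonempty interior. Let $\gamma$ be a *gauge*, that is, a finite convex positively homogeneous function with $\gamma(z)>0$ for $z\ne0$, and let $K=\{z:\gamma(z)\le1\}$. For users $a^1,\dots,a^n$, divided into attraction points $J_1$ and repulsion points $J_2$, the problem of [16] with a common gauge is

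$$\max\Big\{F_n(x)=\sum_{j\in J_1}q_j[\gamma(a^j-x)]-\sum_{j\in J_2}q_j[\gamma(a^j-x)]:\ x\in M\Big\}.\tag{P}$$

If the $a^j$ are uniform in $M$ and independent of the other data, the expected objective is proportional to

$$U(x)=\int_M q[\gamma(a-x)]\,da,\tag{1}$$

where $q$ is the mean net attraction of a user.

We call $q:R_+\to R$ *admissible* if, on each bounded interval, it is Lipschitz, has one-sided derivatives everywhere, and these are bounded above by a negative constant. Convex strictly decreasing functions with right derivative $q^+(0)>-\infty$ are admissible. So are $C^1$ functions with $q'<0$.

Let $m(y)$ be the outer unit normal of $M$ at $y\in\partial M$. For every locally Lipschitz $q$ we have (see Appendix)

$$\nabla U(x)=-\int_{\partial M}q[\gamma(y-x)]\,m(y)\,ds,\tag{2}$$

so $\nabla U$ is locally Lipschitz. A point $x\in M$ is *stationary* if $\langle\nabla U(x),z-x\rangle\le0$ for all $z\in M$. Every local maximizer of $U$ on $M$ is stationary.

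## 3. Reformulation in Terms of Boundary Arcs

In Sections 3 and 4, $q$ is admissible. We fix a point of $M$, possibly on the boundary, and take it as the origin. Let $T$ be the closed cone generated by $M$, and fix a unit vector $e\in T$. For $y\neq0$ choose a subgradient $k(y)\in\partial\gamma(y)$ that minimizes $\langle k,e\rangle$, making the same choice along each ray. Write $r$ for the restriction of $\gamma$ to $\partial M$. Then

$$Q(e):=\lim_{t\downarrow0}\frac{\langle\nabla U(te)-\nabla U(0),e\rangle}{t}=-\int_{\partial M}p\,\langle k,e\rangle\langle m,e\rangle\,ds,\tag{3}$$

where $-p(y)$ is a one-sided derivative of $q$ at $r(y)$.

**LEMMA 1.** *If $\langle\nabla U(0),e\rangle=0$, then $\int_{\partial M}\langle k,e\rangle\langle m,e\rangle\,ds>0$.*

*Proof.* The number $\langle k,e\rangle$ is the left derivative of $\gamma$ in the direction $e$. The expression in the lemma integrates, over the chords of $M$ parallel to $e$, the increase of this derivative along the chord. By convexity and continuity, it suffices to find one segment in $\operatorname{int}M$, parallel to $e$, on which $\gamma$ is not affine.

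If $\gamma$ increased strictly along every such chord through the interior, (2) would give $\langle\nabla U(0),e\rangle>0$. So $\gamma$ fails to increase strictly on some segment $[a,a+s_0e]\subset\operatorname{int}M$. Since $\gamma(a+se)\to\infty$, it is not affine on $[a,a+se]$ for large $s$. This segment lies in $\operatorname{int}T$, so a small positive multiple of it lies in $\operatorname{int}M$. □

Orient $\partial M$ counterclockwise and let $r'$ be the derivative with respect to arc length. A level $R>0$ is *regular* if $q'(R)$ exists, the set $r^{-1}(R)$ is finite, and at each of its points the normal $m$ is unique and $r'$ exists and is nonzero. Almost every level is regular.

The points of a regular level, if there are any, divide $\partial M$ into *outer arcs*, on which $r>R$, and *inner arcs*, on which $r<R$. For an arc $A=(y,y')$ put $N(A)=\int_Am\,ds$. This is the vector $y'-y$ turned clockwise through a right angle. Define

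$$g(A)=\begin{cases}N(A)&\text{if }A\text{ is outer},\\-N(A)&\text{if }A\text{ is inner},\end{cases}\qquad c(A)=\tau(y)+\tau(y'),\qquad \tau=-\frac{\langle k,e\rangle\langle m,e\rangle}{|r'|}.$$

It is shown in the Appendix that, for some $\beta\ge0$,

$$\nabla U(0)=\int|q'(R)|\sum_Ag(A)\,dR,\qquad Q(e)=\int|q'(R)|\sum_Ac(A)\,dR-\beta.\tag{4}$$

At each level the sums may be taken either over all outer arcs or over all inner arcs, with the same result.

Suppose that one of the two kinds has been *selected* at each level. Let $\Pi$ be either the identity of $R^2$ or the map $z\mapsto\langle z,e\rangle$. A *circuit* is a minimal nonempty set of selected arcs for which $\sum w_i\Pi g(A_i)=0$ with weights $w_i>0$. The weights are unique up to a common factor. A circuit has at most three members in the first case and at most two in the second.

**LEMMA 2.** *Assume that $\Pi\nabla U(0)=0$, and that $\sum w_ic(A_i)<0$ for every circuit containing an arc with $c>0$. Then $Q(e)<0$.*

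*Proof.* Let $C\subset R^3$ be the convex cone generated by $(0,0,-1)$ and the vectors $(g(A),c(A))$ of the selected arcs. In finite dimension, the mean of an integrable function with values in a convex set belongs to that set, whether or not the set is closed.

Choose $\varepsilon>0$ so that $q(t)+\varepsilon t$ is nonincreasing on $[0,1+\max r]$, and apply (4) separately to $q(t)+\varepsilon t$ and to $-\varepsilon t$. Both resulting vectors lie in $C$. By (3) and Lemma 1, the second has a negative last coordinate. Adding them gives finite sums

$$\nabla U(0)=\sum w_ig(A_i),\qquad Q(e)=\sum w_ic(A_i)-\beta',$$

where $w_i>0$, $\beta'\ge0$, and either $\beta'>0$ or some $c(A_i)<0$.

The relation $\sum w_i\Pi g(A_i)=0$ is a sum of circuit relations: subtract the largest possible multiple of one circuit and repeat. Each circuit contributes a nonpositive amount to $\sum w_ic(A_i)$, and a negative amount unless $c$ vanishes on all its members. Hence $Q(e)<0$. □

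To estimate $c(A)$ we use angles. Put $u(\phi)=(\cos\phi,\sin\phi)$, so that $\langle u(\phi),u'(\psi)\rangle=\sin(\phi-\psi)$. Let $\theta,\mu,\kappa$ be the angles of $y,m(y),k(y)$. As $y$ runs around $\partial M$, we take all three to be nondecreasing and to gain $2\pi$ per turn, with a jump at the origin if $0\in\partial M$. Since $\langle m,y\rangle\ge0$ and $\langle k,y\rangle=r>0$, we may require $|\mu-\theta|\le\pi/2$ and $|\kappa-\theta|<\pi/2$. Then $|\kappa-\mu|<\pi$, and $r'=|k|\sin(\kappa-\mu)$ has the sign of $\kappa-\mu$.

The ends of an arc $A=(y,y')$ of level $R$ span a chord of both $M$ and $RK$. By convexity of $M$, the angle $\nu$ of $N(A)$ can be chosen with $\nu-\mu(y)$ and $\mu(y')-\nu$ in $[0,\pi]$. The same is true with $\kappa$ in place of $\mu$, and the two choices agree because $|\kappa-\mu|<\pi$. Thus

$$\begin{aligned}\mu(y)<\kappa(y)\le\nu\le\kappa(y')<\mu(y')&\quad\text{if }A\text{ is outer},\\ \kappa(y)<\mu(y)\le\nu\le\mu(y')<\kappa(y')&\quad\text{if }A\text{ is inner}.\end{aligned}\tag{5}$$

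Let $\lambda^-$ and $\lambda^+$ be the first and last terms of the relevant chain. We call $A$ *wide* if $\lambda^+-\lambda^->\pi$.

**LEMMA 3.** (a) *If $A$ is not wide, then $c(A)\le0$.*

(b) *Let $\nu-\pi<\alpha\le\lambda^-$ and $\lambda^+\le\alpha'<\nu+\pi$, with $\alpha'-\alpha\ne\pi$. Let $z$ be the intersection of the line through $y$ with normal $u(\alpha)$ and the line through $y'$ with normal $u(\alpha')$. Then for $w>0$ and $N=wN(A)$,*

$$w\,c(A)\le-\frac{\langle N,e\rangle^2}{\langle N,z-y\rangle}.$$

*If $\alpha'-\alpha<\pi$, the denominator is positive and $z=y+su'(\alpha)=y'-s'u'(\alpha')$ with $s,s'>0$.*

*Proof.* Put $E(\phi)=\langle u(\phi),e\rangle$. For $0<\psi-\phi<\pi$,

$$-\frac{E(\phi)E(\psi)}{\sin(\psi-\phi)}=-E(\phi)^2\cot(\psi-\phi)-E(\phi)E'(\phi)=-E(\psi)^2\cot(\psi-\phi)+E(\psi)E'(\psi).$$

This quantity is therefore nondecreasing in $\psi$ and nonincreasing in $\phi$. It equals $\tau$ when $\phi$ and $\psi$ are the smaller and the larger of $\mu,\kappa$. Replacing this pair by $(\alpha,\nu)$ at $y$ and by $(\nu,\alpha')$ at $y'$ gives

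$$c(A)\le-[\cot(\nu-\alpha)+\cot(\alpha'-\nu)]\,E(\nu)^2.$$

This also holds when $\alpha'-\alpha=\pi$. The bracket has the sign of $\sin(\alpha'-\alpha)$, so the choice $\alpha=\lambda^-$, $\alpha'=\lambda^+$ proves (a).

The signed height $d=\langle u(\nu),z-y\rangle$ of $z$ over the chord satisfies

$$|y'-y|=d\,[\cot(\nu-\alpha)+\cot(\alpha'-\nu)],\qquad d=s\sin(\nu-\alpha)=s'\sin(\alpha'-\nu).$$

Since $N=w|y'-y|u(\nu)$, this proves (b). □

## 4. Second Order Conditions

**PROPOSITION 1.** *If $\nabla U(0)=0$, then $Q(e)<0$.*

*Proof.* We apply Lemma 2 with $\Pi$ the identity. Select the outer arcs at levels that have a wide inner arc, and the inner arcs at all other levels. Inner arcs grow with the level, and an inner arc containing a wide one is wide. Hence every selected inner arc has a lower level than every selected outer arc, and their closures are disjoint.

Consider a circuit containing an arc $A_0$ with $c(A_0)>0$. By Lemma 3(a), $A_0$ is wide, and so it is outer.

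I. *Form of the circuit.* Let $I$ be a wide inner arc at the lowest level of an outer arc of the circuit, and let $\Gamma=\partial M\setminus I$. The values of $\kappa$ at the ends of $\Gamma$ bound a closed interval $J$ of length less than $\pi$. All outer arcs of the circuit lie in $\Gamma$, so by (5) their angles $\nu$ lie in $J$. The circuit must therefore contain an inner arc.

Its inner arcs lie in $\partial M\setminus A_0$. By (5), their angles $\nu$ lie in $[\lambda^+(A_0),\lambda^-(A_0)+2\pi]$. This interval has length less than $\pi$ and omits the direction of $N(A_0)$. So $A_0$ cannot be the only outer arc.

The circuit thus consists of $A_0$, an inner arc $A_1$ and an outer arc $A_2$. With $N_i=w_iN(A_i)$ we have

$$N_1=N_0+N_2,\tag{6}$$

and by minimality any two of these vectors are independent. Let $\nu_i$ be their angles.

Since $A_1$ has a lower level than $I$, it lies in $I$ or in $\Gamma$. In the first case (5) would put $\nu_1$ outside $J$ modulo $2\pi$, contrary to (6). So all three arcs lie in $\Gamma$. After reflecting the plane if necessary, we have $\nu_0<\nu_1<\nu_2<\nu_0+\pi$. The arc $A_1$ is disjoint from the other two and $\kappa$ is monotone, so the arcs occur along $\Gamma$ in the order

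$$A_0=(y^1,y^2),\qquad A_1=(y^3,y^4),\qquad A_2=(y^5,y^6).$$

With $\mu_i=\mu(y^i)$ we obtain

$$\mu_1<\nu_0<\mu_2\le\nu_1\le\mu_5<\nu_2<\mu_6\le\mu_1+2\pi<\mu_2+\pi.\tag{7}$$

Put $L(y)=\langle N_0,y\rangle$. Between $y^2$ and $y^5$ the derivative of $L$ along $\partial M$ is $|N_0|\sin(\nu_0-\mu)<0$. Hence

$$L(y^1)=L(y^2)>L(y^3)>L(y^4)>L(y^5).\tag{8}$$

II. *Bounds for the three arcs.* For $A_1$ use Lemma 3(b) with $\alpha=\nu_0\le\kappa(y^3)$ and $\alpha'=\nu_2\ge\kappa(y^4)$. The intersection point $z^1$ satisfies $L(z^1)=L(y^3)$ and $\langle N_2,z^1-y^4\rangle=0$. By (6),

$$w_1c(A_1)\le-\langle N_1,e\rangle^2/\delta_1,\qquad\delta_1=\langle N_1,z^1-y^4\rangle=L(y^3)-L(y^4)>0.$$

For $A_2$ use $\alpha=\mu_5$ and $\alpha'=\mu_6$, which differ by less than $\pi$. The intersection point is

$$z^2=y^5+su'(\mu_5)=y^6-s'u'(\mu_6),\qquad s,s'>0.\tag{9}$$

By (7), $\langle N_1,u'(\mu_5)\rangle\le0$. Using (6) again,

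$$w_2c(A_2)\le-\langle N_2,e\rangle^2/\delta_2,\qquad0<\delta_2=\langle N_2,z^2-y^5\rangle\le L(y^5)-L(z^2).$$

For $A_0$ we have $\mu_2<\nu_2<\nu_0+\pi$. Also $\mu_1>\nu_0-\pi$, since equality would make $y^1$ a minimizer of $L$ on $M$, contrary to (8). We may therefore use $\alpha=\mu_1$ and $\alpha'=\mu_2$. If $z^0$ is the intersection of the tangents to $M$ at $y^1$ and $y^2$, then

$$w_0c(A_0)\le\langle N_0,e\rangle^2/\delta_0,\qquad\delta_0=L(y^2)-L(z^0).$$

III. *Comparison.* The wedge

$$W=\{y:\langle u(\mu_i),y-y^i\rangle\le0,\ i=1,2\}$$

has apex $z^0$ and contains $M$. Since $\mu_2<\nu_0+\pi<\mu_1+2\pi<\mu_2+\pi$, the vector $-N_0$ is a positive combination of $u(\mu_1)$ and $u(\mu_2)$. So $z^0$ minimizes $L$ on $W$.

The point $z^2$ belongs to $W$. Indeed, the inequality for $i=2$ follows from the first expression in (9), because $y^5\in M$ and $\sin(\mu_2-\mu_5)\le0$. The inequality for $i=1$ follows from the second, because $y^6\in M$ and $\sin(\mu_1+2\pi-\mu_6)\ge0$. With (8) this yields

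$$\delta_0\ge L(y^2)-L(z^2)>\delta_1+\delta_2.$$

Put $S=\langle N_1,e\rangle^2/\delta_1+\langle N_2,e\rangle^2/\delta_2$, which is positive. By (6) and the Cauchy–Schwarz inequality, $\langle N_0,e\rangle^2\le(\delta_1+\delta_2)S$. Therefore

$$\sum_{i=0}^2w_ic(A_i)\le\Big(\frac{\delta_1+\delta_2}{\delta_0}-1\Big)S<0,$$

and Lemma 2 applies. □

On the boundary of $M$ it is enough that the tangential derivative vanish. The normal derivative may have either sign, which allows us to treat attraction and repulsion together.

**PROPOSITION 2.** *If the line through $0$ with direction $e$ supports $M$ and $\langle\nabla U(0),e\rangle=0$, then $Q(e)<0$.*

*Proof.* We apply Lemma 2 with $\Pi z=\langle z,e\rangle$, selecting the outer arcs at every level. With $k$ held fixed, neither $c$ nor the circuits depend on the sign of $e$. In examining a circuit we may thus assume that $e=(1,0)$ and that $M$ lies in the upper half-plane.

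Traverse $\partial M$ from $0$ back to $0$, so that $-\pi/2\le\mu\le3\pi/2$ and $-\pi/2<\kappa<3\pi/2$. No outer arc contains $0$. If $\eta(y)\ge0$ denotes the height of $y$, then $b(A):=\Pi g(A)=\eta(y')-\eta(y)$ for $A=(y,y')$.

The lines through $y$ with normals $k$ and $m$, when not horizontal, meet the axis at

$$\sigma(y)=\frac{r(y)}{\langle k,e\rangle},\qquad\xi(y)=\frac{\langle m,y\rangle}{\langle m,e\rangle},$$

and $\sigma-\xi=\eta(\tan\kappa-\tan\mu)$. Where $\kappa<\pi/2$, the ratio $\sigma/r$ is positive and nondecreasing along $\partial M$, by convexity of $K$. Where $\pi/2<\mu<3\pi/2$, the intercept $\xi$ is nonpositive and nondecreasing, by convexity of $M$.

At an end of an arc, $\tau=-\cos\kappa\cos\mu/|\sin(\kappa-\mu)|$. If $\eta=0$ there, then $m$ is vertical and $\tau=0$. At the *initial* point of an outer arc we have $\mu<\kappa$, and

$$\tau\le-\eta/\sigma\quad\text{if }\kappa<\pi/2,\qquad\qquad\tau<-\eta/|\xi|\quad\text{if }\mu>\pi/2,\ \eta>0.\tag{10}$$

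Indeed, for $\eta>0$ we have $\tau=-\eta/(\sigma-\xi)$ in both cases, with $0\le\xi<\sigma$ in the first and $\xi<\sigma<0$ in the second.

Let a circuit contain $A=(y^1,y^2)$ with $c(A)>0$. Then $\cos\kappa\cos\mu<0$ at one end of $A$. After a reflection in the vertical axis we may assume that this end is $y^2$, so that $\kappa(y^2)<\pi/2<\mu(y^2)<3\pi/2$. Put $D=\sigma(y^1)-\xi(y^2)>0$. Then

$$\tau(y^2)=\frac{\eta(y^2)}{\sigma(y^2)-\xi(y^2)}\le\frac{\eta(y^2)}D,\qquad\tau(y^1)\le-\frac{\eta(y^1)}D.$$

Hence $c(A)\le b(A)/D$. In particular $b(A)>0$, and the circuit has a second arc $A'=(y^3,y^4)$ with $b(A')<0$.

For this arc $\eta(y^3)>0$ and $\nu(A')>\pi/2$. By (5), $\pi/2<\kappa(y^4)<\mu(y^4)$. Thus $\tau(y^4)\le0$ and $y^4$ comes after $y^2$. There are two cases.

(1) The point $y^3$ comes before $y^2$. Then $A'$ contains $y^2$, so it has a lower level than $A$ and contains $A$. It follows that $\kappa(y^3)<\pi/2$ and $\sigma(y^3)<\sigma(y^1)\le D$.

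(2) The point $y^3$ comes after $y^2$. Then $\mu(y^3)>\pi/2$ and $|\xi(y^3)|\le|\xi(y^2)|\le D$.

In both cases (10) gives $\tau(y^3)<-\eta(y^3)/D$, and so $c(A')<b(A')/D$. For the weights of the circuit,

$$wc(A)+w'c(A')<[wb(A)+w'b(A')]/D=0,$$

and Lemma 2 applies. □

## 5. Local and Global Solutions

Let $\Lambda>0$ be a Lipschitz constant of $\nabla U$ on $M$, and let $P(x)$ be the Euclidean projection of $x+\nabla U(x)/\Lambda$ on $M$. The map $P$ is continuous, its fixed points are the stationary points, and (see [3])

$$U(P(x))\ge U(x)+\tfrac{\Lambda}{2}|P(x)-x|^2.\tag{11}$$

**THEOREM 1.** *Let $M\subset R^2$ be compact and convex with nonempty interior, let $\gamma$ be any gauge, and let $q$ be admissible.*

(i) *The function $U$ has exactly one stationary point $x^*$ in $M$. It is the only local maximizer of $U$ on $M$, and the iterates of $P$ converge to it from every starting point in $M$.*

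(ii) *Every local minimizer $x$ of $U$ on $M$ satisfies $\langle\nabla U(x),z-x\rangle>0$ for all $z\in M\setminus\{x\}$. In particular, $x$ is an extreme point of $M$.*

*Proof.* (i) Let $x$ be stationary. We claim that

$$\langle\nabla U(z),z-x\rangle<0\quad\text{for all }z\in M\setminus\{x\}\text{ near }x.\tag{12}$$

Otherwise there are points $z^i=x+t_ie^i\in M$, with $t_i\downarrow0$ and unit vectors $e^i\to e$, such that

$$\langle\nabla U(z^i),e^i\rangle\ge0\ge\langle\nabla U(x),e^i\rangle.$$

Then $\langle\nabla U(x),e\rangle=0$. Taking $x$ as the origin and using the Lipschitz continuity of $\nabla U$, we also get $Q(e)\ge0$. If $\nabla U(x)=0$, this contradicts Proposition 1. If not, $\nabla U(x)$ is an outer normal of $M$ orthogonal to $e$, and it contradicts Proposition 2.

By (12), $x$ is a strict local maximizer, and no other point near $x$ is stationary. We now use the familiar capture argument for gradient methods [3]. Take a closed ball $B$ about $x$ in which (12) holds. The relative neighborhoods

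$$V_\varepsilon=\{z\in B\cap M:U(z)>U(x)-\varepsilon\}$$

shrink to $x$ as $\varepsilon\downarrow0$. For small $\varepsilon$, continuity gives $P(V_\varepsilon)\subset B$, and then (11) gives $P(V_\varepsilon)\subset V_\varepsilon$.

By (11), every cluster point of a sequence of iterates is stationary. So a sequence that enters $V_\varepsilon$ converges to $x$. It follows that every sequence of iterates converges to a stationary point, and that the set of starting points with a given limit is open in $M$. Since $M$ is connected, there is only one such set.

(ii) At a local minimizer $x$ we have $\langle\nabla U(x),z-x\rangle\ge0$ on $M$. Suppose that equality holds for some $z\ne x$, and put $e=(z-x)/|z-x|$. Either $\nabla U(x)=0$, or the line through $x$ with direction $e$ supports $M$. Proposition 1 or 2 gives $Q(e)<0$, so $U(x+te)<U(x)$ for small $t>0$. This is a contradiction. □

## 6. Convergence for Random Users

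We return to (P), with $M$ a convex polygon. Let $a^1,a^2,\dots$ be independent and uniform in $M$. Put $\epsilon_j=1$ for an attraction point and $\epsilon_j=-1$ for a repulsion point. Let the pairs $(\epsilon_j,q_j)$ be independent, identically distributed and independent of the locations. Assume that each $q_j$ is convex and nonincreasing, with $\mathbb E(|q_j(0)|+|q_j^+(0)|)<\infty$. Define $U$ by (1) with $q(t)=\mathbb E[\epsilon_jq_j(t)]$.

**THEOREM 2.** *Under these assumptions the following hold with probability one.*

(i) *If $q$ is admissible, the largest distance from a local solution of (P) to the point $x^*$ of Theorem 1 tends to zero as $n\to\infty$.*

(ii) *If $-q$ is admissible, then for all sufficiently large $n$ every global solution of (P) is a vertex of $M$.*

*Proof.* Put $h_j(x)=\gamma(a^j-x)$ and $C_j=|q_j^+(0)|$. By Lemma 1 of [16], the function $q_j(h_j)+C_jh_j$ is convex. Hence $F_n/n=G_n-H_n$, where $G_n$ and $H_n$ are averages of independent identically distributed convex functions on $R^2$.

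Apply the strong law of large numbers on a countable dense set. By [14, Theorem 10.8], with probability one $G_n$ and $H_n$ converge locally uniformly to their means $G$ and $H$. These means have the form (1) with Lipschitz kernels, so they are differentiable, and $G-H=U/\operatorname{area}(M)$. By [14, Theorem 24.5], subgradients of $G_n$ and $H_n$ at points $x^n\to x$ converge to $\nabla G(x)$ and $\nabla H(x)$. Thus, along any subsequence, the directional derivatives satisfy

$$\frac{F_n'(x^n;e^n)}n\to\frac{\langle\nabla U(x),e\rangle}{\operatorname{area}(M)}\quad\text{whenever }x^n\to x,\ e^n\to e.\tag{13}$$

(i) If local solutions $x^n$ converge to $x$ along a subsequence, then $F_n'(x^n;z-x^n)\le0$ for every $z\in M$. By (13), $x$ is stationary, so $x=x^*$.

(ii) Suppose that global solutions $x^n$ which are not vertices converge to $x$ along a subsequence. Then $x$ minimizes $-U$ on $M$. By Theorem 1(ii), applied to $-q$, it is a vertex and $\langle\nabla U(x),z-x\rangle<0$ for $z\in M\setminus\{x\}$. We may assume that $e^n=(x-x^n)/|x-x^n|$ converges to some $e$. Since $M$ is a polygon, $-e$ is a feasible direction at $x$, and so $\langle\nabla U(x),e\rangle>0$. By (13), $F_n'(x^n;e^n)>0$ for large $n$, which contradicts the optimality of $x^n$. □

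REMARK. If each user repels with probability $\rho$, independently of $q_j$, then $q=(1-2\rho)\mathbb Eq_j$. For the linear and the exponential functions of [16], case (i) therefore holds when $\rho<1/2$ and case (ii) when $\rho>1/2$, whatever the polygon and the gauge.

## 7. Extensions and Counterexamples

In limited distance and covering problems the attraction is constant beyond some distance, so it is not admissible. A weaker form of Theorem 1 remains true.

**COROLLARY 1.** *Let $M$ and $\gamma$ be as in Theorem 1, and let $q:R_+\to R$ be nonincreasing. Then every set $\{x\in M:U(x)\ge t\}$ is connected, and $U$ attains its minimum over $M$ at an extreme point.*

*Proof.* Suppose first that $q$ is admissible. If a level set split into two disjoint nonempty compact parts, each would contain a local maximizer. So both assertions follow from Theorem 1.

In general, approximate $q$ in $L^1$ on a large interval by admissible functions. This gives functions $U_i$ with $\varepsilon_i=\max_M|U_i-U|\to0$. The connected sets $\{U_i\ge t-\varepsilon_i\}$ contain $\{U\ge t\}$ and eventually lie in any given neighborhood of it. Hence $\{U\ge t\}$ is connected. The second assertion passes to the limit because the extreme points of a planar convex body form a closed set. □

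The common gauge, the uniform density and the dimension are all needed for uniqueness.

**THEOREM 3.** *In each of the following models the total attraction can have two distinct global maximizers, with attraction functions that are smooth and convex and have negative derivative:*

(a) *three classes of users, each uniform on the same triangle and each with its own elliptic norm;*

(b) *the Euclidean norm on a triangle, with an affine density of users arbitrarily close to a constant;*

(c) *the Euclidean norm, with users uniform on a convex polytope in $R^3$.*

*Proof.* Let $\chi(t)=\max\{1-t,0\}$. For $x\in R_+^2$ put $\Phi(x)=\int_{R^2_+}\chi(|a-x|)\,da$, and let $\varphi(s)=\Phi(s,s)$. The derivative

$$\partial_1\Phi(x)=\int_{-x_2}^\infty\chi\Big(\sqrt{x_1^2+t^2}\Big)dt$$

is nonincreasing in $x_1$ and nondecreasing in $x_2$. So $\Phi$ is concave and symmetric on each segment $x_1+x_2=2s$, and is at most $\varphi(s)$ there. The same formula shows that $0\le\varphi'\le2$, that $\varphi'>0$ on $[0,1)$, and that $\varphi'(s)=1+2s+o(s)$ as $s\downarrow0$. In particular $\varphi$ is not concave on $(0,1)$. Choose $0<s_1<s_0<s_2<1$ so that $\varphi(s_0)$ lies strictly below the chord of $\varphi$ over $[s_1,s_2]$.

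Let $M=\{x\in R_+^2:x_1+x_2\le10\}$ and $x^i=(s_i,s_i)$. The segment $\Sigma=\{x\in M:x_1+x_2=2s_0\}$ divides $M$ into closed parts $M_1\ni x^1$ and $M_2\ni x^2$. The functions $\Psi_\omega(x)=\Phi(x)-\omega(x_1+x_2)$, $0\le\omega\le2$, satisfy

$$\Psi_0(x^2)>\max_{M_1}\Psi_0,\qquad\Psi_2(x^1)>\max_{M_2}\Psi_2,\qquad\max_{i=1,2}\Psi_\omega(x^i)>\max_\Sigma\Psi_\omega,\tag{14}$$

the last with a margin independent of $\omega$.

Let $W_\omega(x)$ be continuous in $(\omega,x)$, at most $\Psi_\omega+\varepsilon$ on $M$, and at least $\Psi_\omega-\varepsilon$ at $x^1$ and $x^2$. For small $\varepsilon$ it also satisfies (14). By continuity, its maxima over $M_1$ and $M_2$ are equal for some $\omega\in(0,2)$. Neither is attained on $\Sigma$, so $W_\omega$ has two global maximizers. It remains to realize such a family, up to additive constants, in each model. Let $0<\delta<s_1$ be small.

(a) For $i=1,2$, the function $V_i(x)=\delta^{-1}\int_M\chi(|a_i-x_i|/\delta)\,da$ is at most $10-x_i+\delta$ on $M$, and equals $10-x_i$ at $x^1$ and $x^2$. Take

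$$W_\omega(x)=\int_M\chi(|a-x|)\,da+\omega[V_1(x)+V_2(x)-20].$$

Then replace $|a_i-x_i|$ by $[(a_i-x_i)^2+\zeta|a-x|^2]^{1/2}$, with $\zeta>0$ small.

(b) For small $\zeta>0$ take the density $d(a)=1-\zeta(a_1+a_2)$ and

$$q(t)=\chi(t)+\frac{\omega}{\zeta}\cdot\frac{3}{\pi\delta^2}\,\chi(t/\delta).$$

The radial kernel $3\chi(|z|/\delta)/(\pi\delta^2)$ has integral one, and $d$ is affine and positive near $M$. So the second term of $q$ contributes at most $\omega d(x)/\zeta$ to $\int_Mq(|a-x|)d(a)\,da$, with equality at $x^1$ and $x^2$. The first term contributes $\int_M\chi(|a-x|)\,da+O(\zeta)$. Subtracting $\omega/\zeta$ gives the required family.

(c) Keep $q$ and $d$ from (b), and take the polytope $\{(a,t):a\in M,\ 0\le t\le h\,d(a)\}$. As $h\downarrow0$, its total attraction at $(x,t)$, divided by $h$, tends uniformly to the integral in (b). The argument above applies to the parts of the polytope lying over $M_1$, $M_2$ and $\Sigma$.

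Finally, in each construction replace $\chi(t)$ by $\ell^{-1}\log(1+\mathrm e^{\ell(1-t)})$ with $\ell$ large, before choosing $\omega$. This function is smooth and convex, has negative derivative, and tends to $\chi$ uniformly. □

In (c) the two points are also maximizers over all of $R^3$, since projection on the polytope does not increase the distance to any user. Moreover $q'(t)/t$ is increasing. The condition on the kernel used in [15] therefore does not ensure uniqueness for all convex bodies in $R^3$.

## 8. Concluding Remarks

For uniformly distributed users in a planar convex region, the alternative between a single center and a corner requires no symmetry. It holds for any common gauge whenever the mean net attraction or its negative is admissible. In the limit of many users, the first case is solved by gradient projection from any starting point, and the second, on a polygon, by comparing the vertices. Theorem 3 shows that user-dependent norms or a slight tilt of the density can bring back separated optima.

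Theorem 2 gives no rate of convergence, and it does not cover the balanced case $q=0$. The conditional location problem of [16] is also outside its scope, because there the attraction function of a user depends on the user's position.

## Appendix: Computation of the Derivatives

The function $f=q\circ\gamma$ is locally Lipschitz. Dominated convergence gives $\nabla U(x)=-\int_M\nabla f(a-x)\,da$, and the divergence theorem gives (2).

By the choice of $k$, we have $\gamma(y-te)=r(y)-t\langle k,e\rangle+o(t)$ for $y\in\partial M\setminus\{0\}$. Hence $f(y-te)=f(y)+tp(y)\langle k,e\rangle+o(t)$, where $-p(y)$ is the appropriate one-sided derivative of $q$. Dominated convergence in (2) gives (3).

Since $r$ is Lipschitz, the area formula [7] states that

$$\int_{\partial M}\psi\,|r'|\,ds=\int\sum_{r(y)=R}\psi(y)\,dR$$

whenever $\psi$ is a nonnegative Borel function or $\psi r'$ is integrable. Take $\psi=1$, and then the indicator of the set where $r'$ is zero or undefined or $m$ is not unique. This shows that almost every level is regular. At a point $y\neq0$ where $\partial M$ and $r$ are differentiable, the nonnegative function $\gamma-\langle k(y),\cdot\rangle$ vanishes, so $r'=\langle k,u'(\mu)\rangle=|k|\sin(\kappa-\mu)$.

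Now let $q$ be nonincreasing on $[0,\bar R]$, where $\bar R=1+\max r$. Insert $q(r)=q(\bar R)+\int_r^{\bar R}|q'(R)|\,dR$ in (2) and use $\int_{\partial M}m\,ds=0$. This gives the first formula of (4), for either kind of arc.

For the second formula, split the integral (3) according to whether $r'$ vanishes. By the area formula, the part where $r'\ne0$ equals $\int|q'(R)|\sum_{r(y)=R}\tau(y)\,dR$, and each point of a regular level is an end of exactly one arc of each kind. Where $r'=0$, the vector $k$ is a positive multiple of $m$, so this part contributes an amount $-\beta\le0$.

Terms of the same form as $\tau$ occur in the Hessian of the area of intersection of a convex body with its translate; see Averkov and Bianchi [2]. For the facts on convex sets used above, see [8] and [14].
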